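# A Sharp Sparsity Threshold for Latent Position Random Graph Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A measure of correlation between two latent position random graphs should vanish exactly when their latent positions are independent. We determine when graphs of bounded average degree carry enough information for this, for every pair of universal kernels. Each graph has a critical degree, defined without reference to the other graph. If either graph exceeds its critical degree, every dependence between the latent positions produces mutual information linear in the number $n$ of vertices. A single kernel-free test then detects it, with an exponentially small p-value of optimal exponent. If both graphs lie below their critical degrees, some dependent pair is within $o(n)$ edge changes of an independent pair. The critical degrees are taken along a subsequence of sample sizes when necessary. We characterize the models with critical degree zero, and show that for them universally consistent testing is possible down to average degree $n^{-o(1)}$ and no further.

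## 1 Introduction

The same individuals, proteins or neurons are often observed in two networks. A first question is whether the hidden attributes that shape one network are related to those that shape the other. In many networks a typical vertex has only a few neighbours, however large the network is. Its attributes then cannot be estimated consistently.

Fosdick and Hoff (2015) and Lee et al. (2019) test for dependence between a network and vertex attributes. Gao, Witten and Bien (2022) test for association between the labels of two block models. Song, Priebe and Tang (2023) and Mao et al. (2024) study correlation between individual edges, which is a different hypothesis. Our starting point is Wen, Wang and Zhu (2023). They define a graph covariance from the kernels that generate the graphs and estimate it spectrally, without knowing those kernels. For universal kernels it has *zero–independence equivalence*: it vanishes if and only if the latent positions are independent. Their sample results need degrees that grow at least as a power of $\log n$, and they ask about more general inhomogeneous graphs. Wen and Szabó (2026) extend the spectral estimator to several graphs and obtain a rate.

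We ask where zero–independence equivalence ends, whatever the method. The difficulty is that two graphs can help each other. Correlated layers may reveal communities that neither reveals alone; see Yang, Lin and Sen (2024) for block models of large degree. Such thresholds are usually found from a formula for the limiting mutual information, and we know of no such formula for general kernels at bounded degree. Our contributions are as follows.

- We prove that the region where the equivalence fails is a rectangle in the two degrees, up to its boundary (Theorem 2). Against all alternatives at once, the two graphs do not help each other at all. The proof rests on a finite-sample inequality that needs no formula for the mutual information (Theorem 3).
- We give a statistic that attains this boundary. It uses no kernel, embedding dimension or sparsity parameter (Theorems 1 and 4).
- We determine when the critical degree is zero, and show that it is finite for Gaussian kernels on compact sets. When it is zero, we find the exact sparsity condition for universal consistency (Theorems 5 and 6).

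Several ideas are borrowed. Trading one parameter against another is the method of Aizenman and Grimmett (1991) in percolation, and our telescoping step resembles the argument of Montanari (2008). Testing by code lengths follows Ryabko and Astola (2006), with block-model codes like those of Peixoto (2017). Bollobás and Riordan (2011) study equivalence up to $o(n)$ edges and its relation to tree densities. Grebík and Rocha (2022) study the associated $\sigma$-fields. For a single sparse graph, Bickel, Chen and Levina (2011) estimate parameters by tree counts, and Abbe, Li and Sly (2023) use stars weighted by eigenvectors.

Section 2 defines the model and the critical degree. Section 3 gives the statistic and the main results. Section 4 locates the critical degree and treats vanishing degrees. Section 5 contains examples and Section 6 states the limitations. The proofs are in the Supplementary Material.

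## 2 Independence Test in Sparse Random Graphs

### 2.1 Graph Covariance and Mutual Information

Let $\mu,\nu$ be probability measures on Polish spaces $\mathcal X,\mathcal Y$. Let $K,L$ be continuous positive definite kernels on these spaces with values in $[0,1]$. Write $\mathcal H_K,\mathcal H_L$ for their reproducing kernel Hilbert spaces, and $T_K,T_L$ for their integral operators on $L^2(\mu),L^2(\nu)$.

**Assumption 1.** The operators $T_K$ and $T_L$ are injective.

This holds for universal kernels. We assume nothing about eigenvalue gaps or decay.

Let $F$ be a coupling of $\mu$ and $\nu$, and put $F_0=\mu\otimes\nu$. Draw $(x_i,y_i)$, $i\le n$, independently from $F$. Given these positions, the upper-triangular entries of the adjacency matrices $A,B$ are all independent, with

$$A_{ij}\sim\mathrm{Bernoulli}\{aK(x_i,x_j)/n\},\qquad B_{ij}\sim\mathrm{Bernoulli}\{bL(y_i,y_j)/n\}.$$

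We call $a,b>0$ the degrees; they are fixed except in Section 4.2. Write $P_F$ for the law of $(A,B)$. The null hypothesis is $F=F_0$.

The graph covariance of Wen, Wang and Zhu is

$$\mathrm{gCov}(F)=\iint K(x,x')L(y,y')\,d(F-F_0)(x,y)\,d(F-F_0)(x',y').$$

Under Assumption 1 it is positive exactly when $F\ne F_0$. It does not involve $a$ or $b$. The next two quantities measure how much of the dependence reaches the observed graphs.

**Definition 1.** Let $I_n(F)=I(A;B)=\mathrm{KL}(P_F\|P_{F_0})$. Let $W_n(F)$ be the least expected number of differing edges over all couplings of $P_F$ with $P_{F_0}$.

Thus $W_n$ is the number of edge changes needed to make the graphs independent while keeping their marginal laws.

### 2.2 The Critical Degree

Write $\langle u,v\rangle_n=n^{-1}\sum_iu_iv_i$ and $g(x)=(g(x_i))_{i\le n}$. For a bounded function $g$ on $\mathcal X$, put

$$r_n(g;a)=\sup_f E\,|\langle f,g(x)\rangle_n|.$$

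The supremum is over vectors $f$ computed from $A$ and independent randomness, subject to $E\langle f,f\rangle_n\le1$. So $r_n$ stays away from zero when $g$ can be weakly recovered from the first graph alone. It is a seminorm in $g$, bounded by $\|g\|_{L^2(\mu)}$. It is nondecreasing in $a$, because edges can be deleted at random.

**Definition 2 (Critical degree).** With $\sup\emptyset=0$, let

$$a_*=\sup\{a>0:\ r_n(g;a)\to0\text{ for some bounded }g\text{ that is nonzero in }L^2(\mu)\}.$$

Define $b_*$ from $(L,\nu)$ in the same way.

**Assumption 2.** The size $n$ runs through a sequence along which $r_n(g;a)$ converges for every bounded $g$ and rational $a$, and likewise for the second graph. Definition 2 is read along this sequence.

**Remark 1.** Assumption 2 does not restrict the model. By separability of $L^2$ and a diagonal argument, every infinite set of sizes contains such a sequence. It allows the threshold to depend on the sizes, as in Friedgut (1999).

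## 3 Sample Graph Information

### 3.1 Definition

Let $q=\lceil\log n\rceil$. For a labelling $\sigma\in[q]^n$, let $N_{st}$ and $e_{st}$ count the vertex pairs and the edges of $A$ with labels $\{s,t\}$. Put

$$\ell(A\mid\sigma)=\prod_{s\le t}\Big\{(N_{st}+1)\binom{N_{st}}{e_{st}}\Big\}^{-1}.$$

Let $\omega_r$ be the following law on words of length $n$ over $r$ letters: choose the letter counts uniformly, then choose a word with those counts uniformly. Define the probability mass functions

$$Q(A)=\sum_\sigma\omega_q(\sigma)\ell(A\mid\sigma),\qquad Q(A,B)=\sum_{\sigma,\tau}\omega_{q^2}(\sigma,\tau)\,\ell(A\mid\sigma)\,\ell(B\mid\tau).$$

The *sample graph information* is

$$\mathrm{gInf}_n=\frac1n\log\frac{Q(A,B)}{Q(A)Q(B)}.$$

### 3.2 Main Results

**Theorem 1.** For every coupling $F$, without Assumptions 1 and 2:

(i) $E|\mathrm{gInf}_n-I_n(F)/n|\to0$.

(ii) Along any sequence of sizes, $I_n(F)/n\to0$ if and only if $W_n(F)/n\to0$.

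Our main result says when these quantities have zero–independence equivalence.

**Theorem 2 (Sharp threshold).** Let Assumptions 1 and 2 hold.

(i) If $a>a_*$ or $b>b_*$, then every $F\ne F_0$ satisfies $\liminf I_n(F)/n>0$ and $\liminf W_n(F)/n>0$.

(ii) If $a<a_*$ and $b<b_*$, there is a fixed coupling $F$ with $\mathrm{gCov}(F)>0$, $I_n(F)=o(n)$ and $W_n(F)=o(n)$.

**Remark 2.** In case (i), $\mathrm{gInf}_n\to0$ in probability if and only if the latent positions are independent. The other graph may have any positive degree. In case (ii), consider any graph correlation that changes by $o(1)$ when $o(n)$ edges change. If it tends to zero under $F_0$, then it also does so under $F$, even if it is built with knowledge of the model.

**Remark 3.** Part (ii) does not use Assumption 2. Part (i) holds without it if $r_n\to0$ is replaced by $\liminf r_n=0$ in Definition 2. When $(K,\mu)=(L,\nu)$, this modified critical degree is therefore the exact threshold for the conclusion of (i) along all integers.

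Part (ii) is the harder half. It follows from an inequality that bounds the information shared by the two graphs through quantities computed in each graph separately. Put

$$s_n(g;a)=\big\|E\{g(x_1)g(x_2)\mid A\}\big\|_{L^2},$$

and define $s_n(h;b)$ from the second graph.

**Theorem 3.** Let $0<a<a'$ and $0<b<b'$. There are $\varepsilon\in(0,1)$, $C$ and $n_0$, depending only on these four numbers, with the following property. Let $g,h$ be mean-zero functions in the unit balls of $\mathcal H_K,\mathcal H_L$, and let $dF=\{1+\varepsilon g(x)h(y)\}\,dF_0$. Then, at degrees $(a,b)$ and for $n\ge n_0$,

$$I_n(F)\le Cn\{s_n(g;a')+s_n(h;b')+n^{-1/2}\}.$$

The proof couples the vertices one at a time. Up to a small error, coupling one more vertex adds no more information than revealing a bounded expected number of further edges. All the couplings can thus be exchanged for a small increase in degree, after which the graphs are independent.

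### 3.3 Independence Test

Define $\hat p_n=\min\{1,(n+1)^{2q}\exp(-n\,\mathrm{gInf}_n)\}$. A p-value is *valid* if, under $F_0$, it is at most $\alpha$ with probability at most $\alpha$, for all $\alpha$.

**Theorem 4.** The p-value $\hat p_n$ is valid for all $n\ge2$, all kernels and all marginals. Under every $F$,

$$-n^{-1}\log\hat p_n=I_n(F)/n+o_P(1).$$

Every valid p-value $p_n$, even one that depends on $K,L,F$, satisfies $-n^{-1}\log p_n\le I_n(F)/n+o_P(1)$.

Theorem 2 is therefore also the exact boundary for obtaining exponentially small p-values against every alternative.

## 4 Extensions

### 4.1 Location of the Critical Degree

The *tree functions* of $(K,\mu)$ form the smallest class that contains $1$ and is closed under products and under $T_K$. They are the densities of rooted trees, viewed as functions of the position of the root. Call $(K,\mu)$ *rigid* if they span a dense subspace of $L^2(\mu)$. Let $\lambda_1$ be the largest eigenvalue of $T_K$. Eigenfunctions are taken in their bounded continuous versions.

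**Theorem 5.** Under Assumption 1, along any sequence of sizes:

(i) If $(K,\mu)$ is rigid, then $a_*=0$. Otherwise $a_*\ge1/\lambda_1$.

(ii) If finitely many eigenfunctions of $T_K$ separate the points of the support of $\mu$, then $a_*<\infty$.

Under (ii), one bounded degree suffices for all alternatives, including those that involve only eigenfunctions with arbitrarily small eigenvalues.

### 4.2 Extension to Vanishing Degrees

Now let $a=b=d_n\le n$. A test is *universally consistent* if its p-value is valid and tends to zero in probability under every $F\ne F_0$. The next result concerns all tests and needs no subsequence.

**Theorem 6.** Let Assumption 1 hold, and let $\mu$ and $\nu$ have infinite supports.

(i) Suppose at least one of $(K,\mu)$ and $(L,\nu)$ is rigid. A universally consistent test exists if and only if $nd_n^k\to\infty$ for every $k\ge1$. In that case a polynomial-time permutation test, which uses only $A$ and $B$, is universally consistent.

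(ii) Suppose neither is rigid. Then some fixed $F\ne F_0$ satisfies $\mathrm{TV}(P_F,P_{F_0})\le Cd_n$ for all $n$, where $C$ is an absolute constant.

For example, (i) allows $d_n=1/\log n$, where almost every vertex is isolated in both graphs.

## 5 Examples

**Two communities.** Let $\mu$ be uniform on $\{\pm1\}$ and $K(x,x')=(1+\theta xx')/2$, with $0<\theta<1$. Then $a_*=2/\theta^2$, by the weak recovery threshold of Massoulié (2014) and Mossel, Neeman and Sly (2015, 2018).

**Rigid models.** Suppose the eigenvalues of $T_K$ are simple and no eigenfunction has mean zero, as in Bickel, Chen and Levina (2011). Then the functions $T_K^j1$ span a dense subspace, so $a_*=0$. The model is also rigid if $T_K1$ is injective, as for $K(x,x')=e^{xx'-1}$ on $[0,1]$ with nondegenerate $\mu$.

**The Gaussian benchmark.** Take standard normal marginals and Gaussian kernels, as in Wen, Wang and Zhu (2023). All tree functions are even, so the model is not rigid. The first two eigenfunctions are multiples of $e^{-cx^2}$ and $xe^{-cx^2}$ (Shi, Belkin and Yu, 2009), and they separate points. Hence $0<a_*<\infty$. The proof of Theorem 6(ii) applies to $dF=\{1+\mathrm{sign}(xy)\}\,dF_0$. Its latent Pearson correlation is $2/\pi$, yet at small degree no test detects it consistently.

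**Gaussian kernels on compact sets.** Let $\mu$ be any compactly supported law on $\mathbb R^p$. The eigenfunctions $\psi_j$ extend to entire functions. If they all agree at two points $x,x'$ of the support, then $K(x,\cdot)=K(x',\cdot)$ on the support, so $x=x'$. Lemma 4, applied to the sets $\{\psi_j(z)=\psi_j(z')\}\subset\mathbb C^{2p}$, shows that finitely many of them already separate points. Hence $a_*<\infty$.

## 6 Discussion

At bounded degree, a universal kernel does not by itself make every dependence visible at the linear scale. What is needed is that one graph, on its own, allows weak recovery of every function of its latent position.

The results have four limitations. Theorem 2 does not cover the boundary of the rectangle. We have not shown that a positive critical degree is the same along all sequences of sizes. Theorem 2(ii) excludes exponentially small p-values and procedures that tolerate $o(n)$ edge changes, but we exclude all consistent tests only at small degree, in Theorem 6(ii). Finally, $\mathrm{gInf}_n$ is a sum over all labellings and is not computationally efficient.

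# SUPPLEMENTARY MATERIAL

Section A lists the results we quote and Section B contains the proofs. Constants $c,C>0$ do not depend on $n$. We abbreviate $K_{ij}=K(x_i,x_j)$.

## A External Results

**Lemma 1** (Boucheron, Lugosi and Massart, 2013; Villani, 2009).

(a) $E_Pf\le\mathrm{KL}(P\|Q)+\log E_Qe^f$.

(b) If a function $f$ of $n$ independent variables changes by at most $c$ when one variable changes, then $\log Ee^{t(f-Ef)}\le nc^2t^2/8$.

(c) On a finite metric space, the least expected distance over couplings of $P$ and $Q$ is the supremum of $E_Pf-E_Qf$ over 1-Lipschitz $f$.

**Lemma 2** (Aronszajn, 1950). If $\|g\|_{\mathcal H_K}\le1$, then $K(x,x')-g(x)g(x')$ is a positive semidefinite kernel. In particular, $|g|\le1$ in our setting.

**Lemma 3** (Rio, 2009). For martingale differences $D_i$ and $r\ge2$, we have $\|\sum_iD_i\|_r^2\le(r-1)\sum_i\|D_i\|_r^2$.

**Lemma 4** (Chirka, 1989). On any compact subset of $\mathbb C^N$, the intersection of a family of complex analytic subsets of $\mathbb C^N$ agrees with the intersection of a finite subfamily.

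We also use the monotone class theorem in this form. If a class of bounded functions contains $1$ and is closed under products, its closed span in $L^2$ is $L^2(\mathcal C)$, where $\mathcal C$ is the $\sigma$-field it generates.

## B Internal Results

### B.1 Three lemmas

**Lemma 5.** Suppose $f(A,B)$ changes by at most $1$ when one edge changes. Under any $F$, we have $\log Ee^{t(f-Ef)}\le C_0nt^2$ for $|t|\le1$, where $C_0$ depends only on $a,b$.

*Proof.* Given the positions, expose the entries one at a time. Each martingale increment is bounded by $1$, and its conditional variance is at most the edge probability. The conditional log moment generating function is therefore at most $t^2(a+b)n/2$. Changing one pair $(x_i,y_i)$ changes the conditional mean by at most $a+b$. Apply Lemma 1(b). ∎

**Lemma 6.** Let $A_E$ be $N$ entries of a graph with edge probabilities $\rho K_{ij}$, where $\rho\le1/2$. If $(Z,Z')$ is independent of $A_E$ given $x$, then $I(A_E;Z\mid Z')\le2\rho N$.

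*Proof.* The left side is at most $I(A_E;x)$. This is at most the mean divergence of the law of $A_E$ given $x$ from $\mathrm{Bernoulli}(\rho)^{\otimes N}$. That divergence is at most $-N\log(1-\rho)\le2\rho N$. ∎

A *replica* is a copy of the latent positions drawn from their conditional law given the data, conditionally independently of the true positions.

**Lemma 7.** Let $0\le a<a'$, and let $x'$ be a replica given a graph $A$ of degree $a$. Let $R$ be a tree on $[v]$, and let $g,\varphi_1,\dots,\varphi_v$ be bounded functions. Then

$$E\Big|n^{-v}\sum_{i_1,\dots,i_v}g(x_{i_1})\prod_{st\in R}K_{i_si_t}\prod_s\varphi_s(x'_{i_s})\Big|\le C\,r_n(g;a')+o(1).$$

*Proof.* Start from a graph of degree $a'$. Obtain $A$ by keeping each edge with probability $a/a'$, and let $A^+$ contain the remaining edges. Draw $x'$ given $A$. Conditionally on $(x,x',A)$, the entries of $A^+$ are independent, with means

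$$(1-A_{ij})\,\frac{(a'-a)K_{ij}/n}{1-aK_{ij}/n}.$$

Let $f_i$ be the sum of $\prod_{st\in R}A^+_{i_si_t}\prod_s\varphi_s(x'_{i_s})$ over tuples of distinct indices with $i_1=i$. Up to a constant, $|f_i|$ is dominated by a rooted tree count in the Erdős–Rényi graph $G(n,a'/n)$. Hence $Ef_i^2=O(1)$, and $E|\langle f,g(x)\rangle_n|\le Cr_n(g;a')$.

The conditional mean of $\langle f,g(x)\rangle_n$ given $(x,x',A)$ is $(a'-a)^{v-1}$ times the expression inside the absolute value, up to $O(1/n)$ in $L^1$. Indeed, tuples that repeat an index or use an edge of $A$ have expected proportion $O(1/n)$. Jensen's inequality finishes the proof. ∎

### B.2 Proof of Theorem 1

Fix $\eta\in(0,1)$. Average $K$ over the cells of a fine finite partition, and take the maximum with $\eta/2$. By martingale convergence, this gives a step kernel $K'$ with values in $[\eta/2,1]$ and

$$E\{K\log(K/K')-K+K'\}\le\eta.$$

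Choose $L'$ likewise. Let $P=P_F$, and let $P'$ be the law of $(A,B)$ under $F,K',L'$. For $\rho\le1/2$,

$$\mathrm{KL}\{\mathrm{Bernoulli}(\rho u)\,\|\,\mathrm{Bernoulli}(\rho v)\}\le\rho\{u\log(u/v)-u+v\}+2\rho^2.$$

Hence $\mathrm{KL}(P\|P')\le C\eta n+O(1)$, with $C$ independent of $\eta$. The same bound holds for the marginals.

Every law of an i.i.d. word over $r$ letters is at most $(n+1)^r\omega_r$ pointwise. Also $\theta^e(1-\theta)^{N-e}\le\binom Ne^{-1}$. Once $q$ exceeds the numbers of cells, we therefore have $P'\le(n+1)^{Cq^2}Q$, both for the pair and for each graph. So the three divergences from $P$ to $Q$ are at most $C\eta n+o(n)$.

Let $\iota=\log[P(A,B)/\{P(A)P(B)\}]$, and define $\iota'$ from $P'$. Any two mass functions satisfy $E_P|\log(P/Q)|\le\mathrm{KL}(P\|Q)+2$. Thus

$$E|n\,\mathrm{gInf}_n-\iota|+E|\iota'-\iota|\le C\eta n+o(n).\tag{1}$$

Adding an edge to $A$ multiplies each of $P'(A,B)$ and $P'(A)$ by a factor in $[\eta a/(2n),\,2a/n]$, and similarly for $B$. So $\iota'$ changes by at most $\log(4/\eta)$ per edge. Lemma 5 gives $E|\iota'-E\iota'|=O(\sqrt n)$. Since $E\iota=I_n$ and $\eta$ is arbitrary, (1) proves part (i), and also

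$$E|\iota-I_n|=o(n).\tag{2}$$

For (ii), Lemmas 1(a), 1(c) and 5 give $W_n\le I_n/t+C_0nt$ for $0<t\le1$. This proves one direction. For the other, (1) gives $E_F\iota'\ge I_n-C\eta n-o(n)$, while

$$E_{F_0}\iota'=-\mathrm{KL}(P_{F_0}\|P')+\mathrm{KL}(P_A\|P'_A)+\mathrm{KL}(P_B\|P'_B)\le C\eta n+O(1).$$

Therefore $I_n\le W_n\log(4/\eta)+C\eta n+o(n)$. ∎

### B.3 Proof of Theorem 2

**Part (i).** By symmetry, suppose $a>a_*$. By Assumption 1, $\mathcal H_L$ is dense in $L^2(\nu)$. Since $F\ne F_0$, some $h$ in its unit ball has

$$g:=E\{h(Y)\mid X=\cdot\,\}-Eh(Y)\ne0,$$

where $(X,Y)\sim F$. Assumption 2 and monotonicity in $a$ give $\liminf r_n(g;a)>0$.

Take a nearly optimal $f$ in the definition of $r_n$. Truncating its entries at level $M$ changes $E|\langle f,g(x)\rangle_n|$ by at most $\|g\|_\infty/M$. Centring it then changes this quantity by $O(n^{-1/2})$, because $Eg=0$. After rescaling we have, for large $n$,

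$$|f_i|\le1,\qquad\sum_if_i=0,\qquad E\langle f,g(x)\rangle_n^2\ge c.$$

Let $S=\sum_{i<j}B_{ij}f_if_j$. Lemma 2, followed by Jensen's inequality given $(x,f)$, yields

$$E_FS\ge\frac{bn}2E\langle f,h(y)\rangle_n^2-\frac b2\ge\frac{bn}2E\langle f,g(x)\rangle_n^2-\frac b2\ge c'n.$$

Under $F_0$, the graph $B$ is independent of $f$. Since $\sum_{i<j}f_if_j\le0$, we have $E(S\mid f)\le0$. Lemma 5, applied given $f$, gives $\log E_{F_0}e^{tS}\le C_0nt^2$ for $0<t\le1$. By Lemma 1(a), $I_n\ge(tc'-C_0t^2)n$. Take $t$ small. The claim about $W_n$ follows from Theorem 1(ii).

**Part (ii).** Choose $a<a'<a''$ and $g_0\ne0$ with $|g_0|\le1$ and $r_n(g_0;a'')\to0$. The function $g=T_Kg_0$ is nonzero and lies in the unit ball of $\mathcal H_K$. Let $x'$ be a replica at degree $a'$. Lemma 7, for a single edge, gives

$$E\Big|n^{-2}\sum_{i,j}g_0(x_i)K_{ij}\,g(x'_j)\Big|\to0.$$

The average $n^{-1}\sum_ig_0(x_i)K(x_i,\cdot)$ converges to $g$ in mean in $\mathcal H_K$, and hence in supremum norm. So the bounded variable $\langle g(x),g(x')\rangle_n$ tends to zero in $L^1$. Its second moment is $s_n(g;a')^2+O(1/n)$, so $s_n(g;a')\to0$. Since $(Eg)^2\le s_n(g;a')$, the function $g$ has mean zero.

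Construct $h$ and $b'$ in the same way. Theorem 3, proved next, gives a coupling $F$ with $I_n(F)=o(n)$, and then $W_n(F)=o(n)$ by Theorem 1(ii). Finally, $\mathrm{gCov}(F)=\varepsilon^2\langle g,T_Kg\rangle\langle h,T_Lh\rangle>0$. ∎

### B.4 Proof of Theorem 3

In this proof all constants depend only on $a,a',b,b'$. Put

$$\delta=s_n(g;a')+s_n(h;b')+n^{-1/2},\qquad w=\lfloor\sqrt n\rfloor,\qquad dF_1=(1+gh)\,dF_0.$$

By Lemma 2, $F_1$ is a coupling of $\mu$ and $\nu$.

**Step 1: An interpolating model.** For $0\le m\le n/4$, draw the positions of vertices $1,\dots,m$ from $F_1$ and all others from $F_0$. Generate the graphs at degrees $a',b'$. Reveal each entry of each graph independently with probability $p$, and replace the other entries by a symbol $*$. Let $\mathsf A$ be the first censored matrix restricted to $[k]$, and let $\mathsf B$ be the second restricted to $[l]$. Put

$$J_m(p;k,l)=I(\mathsf A;\mathsf B).$$

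Let $J_m(p)$ be its average over $k,l\in\{n-w+1,\dots,n\}$. Clearly $J_0(p)=0$.

The model has the following symmetry. Its law is unchanged if the vertices $m+1,\dots,k$ are permuted in $(x,\mathsf A)$ alone, or if the vertices $m+1,\dots,l$ are permuted in $(y,\mathsf B)$ alone.

Let $U=\{m+1,\dots,n-w\}$, so that $|U|\ge n/2$ for large $n$. For distinct $i,j\in U$, put

$$V_A=E\big[E\{g(x_i)g(x_j)\mid\mathsf A,\mathsf B\}^2\big],\qquad V_B=E\big[E\{h(y_i)h(y_j)\mid\mathsf A,\mathsf B\}^2\big].$$

These do not depend on $i,j$. Let $V_m(p)$ be the average of $V_A+V_B$ over $k,l$. It is nondecreasing in $p$, because revealed entries can be censored again.

**Step 2: The cost of coupling one more vertex.** We show that

$$J_{m+1}(p)\le J_m(p)+V_m(p)+C\delta.\tag{3}$$

Fix $k,l$ and let $o=m+1$. Let $P$ be the law of $(\mathsf A,\mathsf B)$ in model $m$. All expectations in this step are taken in that model. The law in model $m+1$ is $(1+\xi)P$, where

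$$\xi=E\{g(x_o)h(y_o)\mid\mathsf A,\mathsf B\},\qquad|\xi|\le1,\qquad E\xi=0.$$

The two laws have the same marginals. With $\iota=\log[P(\mathsf A,\mathsf B)/\{P(\mathsf A)P(\mathsf B)\}]$, it follows that

$$J_{m+1}(p;k,l)-J_m(p;k,l)=E\{(1+\xi)\log(1+\xi)\}+E(\xi\iota)\le E\xi^2+E(\xi\iota).$$

Let $\mathsf A_o,\mathsf B_o$ be the two rows of vertex $o$, and let $Z$ be the rest of the data. Put

$$u=\log\frac{P(\mathsf A_o,\mathsf B_o\mid Z)}{P(\mathsf A_o\mid Z)\,P(\mathsf B_o\mid Z)}.$$

Then $\iota-u$ is a function of $(Z,\mathsf A_o)$ plus a function of $(Z,\mathsf B_o)$. The variable $h(y_o)$ has mean zero and is independent of $(x_o,Z,\mathsf A_o)$. The symmetric statement holds for $g(x_o)$. Hence $E(\xi\iota)=E(\xi u)$.

For $|\xi|\le1$ and real $u$,

$$\xi u\le\xi^2+\min(u^2,|u|)\le\xi^2+3(u+e^{-u}-1).$$

Here $Eu=I(\mathsf A_o;\mathsf B_o\mid Z)$ and $Ee^{-u}\le1$. Therefore

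$$J_{m+1}(p;k,l)-J_m(p;k,l)\le2E\xi^2+3I(\mathsf A_o;\mathsf B_o\mid Z).\tag{4}$$

To bound the first term, let $(x',y')$ be a replica given $(\mathsf A,\mathsf B)$. By the symmetry in Step 1,

$$E\xi^2=E\{g(x_i)g(x'_i)h(y_j)h(y'_j)\}\qquad\text{for all }i,j\in U.$$

Put $O_g=|U|^{-1}\sum_{i\in U}g(x_i)g(x'_i)$, and define $O_h$ likewise. Averaging over $i$ and $j$ gives

$$2E\xi^2=2E(O_gO_h)\le EO_g^2+EO_h^2\le V_A+V_B+4/n.$$

For the second term, write $J(k,l)=J_m(p;k,l)$. The chain rule and the same symmetry give

$$I(\mathsf A_o;\mathsf B_o\mid Z)=J(k,l)-J(k-1,l)-J(k,l-1)+J(k-1,l-1).$$

The average over $k,l$ telescopes. Since $J$ is nondecreasing in each argument, this average is at most $w^{-2}\{J(n,n)-J(n-w,n)\}$. By Lemma 6 it is at most $2a'/w$. Averaging (4) now proves (3).

**Step 3: The gain from revealing more entries.** With $c_1=\min(a',b')/20$, we show that

$$\frac{d}{dp}J_m(p)\ge c_1n\{V_m(p)-C\delta\}.\tag{5}$$

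Fix $k,l$. The two censoring patterns are independent of each other and of the graphs. So $J_m(p;k,l)$ is the mean, over these patterns, of the mutual information between the revealed entries. Differentiating this polynomial in $p$ and using the chain rule gives

$$\frac{d}{dp}J_m(p;k,l)=\sum_eI(A_e;\mathsf B\mid\mathsf A^{-e})+\sum_eI(B_e;\mathsf A\mid\mathsf B^{-e}).\tag{6}$$

Here the sums run over the pairs in $[k]$ and $[l]$ respectively, and the superscript $-e$ removes entry $e$.

Take $e=\{i,j\}\subset U$. Put $\hat K_1=E(K_{ij}\mid\mathsf A^{-e},\mathsf B)$ and $\hat K_0=E(K_{ij}\mid\mathsf A^{-e})$. The divergence between Bernoulli laws with means $s,t$ is at least $(s-t)^2/\{2\max(s,t)\}$. Hence

$$I(A_e;\mathsf B\mid\mathsf A^{-e})\ge\frac{a'}{2n}E(\hat K_1-\hat K_0)^2.\tag{7}$$

The matrix $M_{st}=E\{g(x_s)g(x_t)\mid\mathsf A,\mathsf B\}$, $s,t\in U$, is positive semidefinite. By Lemma 2,

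$$\sum_{s,t\in U}M_{st}\{K_{st}-g(x_s)g(x_t)\}\ge0.$$

The diagonal terms are at most $1$, and the other terms have equal means. Thus

$$E(M_{ij}K_{ij})\ge V_A-3/n.\tag{8}$$

Let $M^-=E\{g(x_i)g(x_j)\mid\mathsf A^{-e},\mathsf B\}$. Given the remaining data, $A_e=0$ with probability at least $1-a'/n$. So $E|M_{ij}-M^-|\le4a'/n$. Also $E(M^-)^2\le V_A$, by Jensen's inequality. Next,

$$E(M^-K_{ij})=E\{M^-(\hat K_1-\hat K_0)\}+E(M^-\hat K_0)\le\tfrac12V_A+\tfrac12E(\hat K_1-\hat K_0)^2+s_n(g;a').$$

For the last term we used

$$E(M^-\hat K_0)=E\big[E\{g(x_i)g(x_j)\mid\mathsf A^{-e}\}\,\hat K_0\big]\le s_n(g;a').$$

This holds because $\mathsf A^{-e}$ is obtained by censoring a graph of degree $a'$ on $n$ vertices, whose joint law with $x$ does not depend on $m$.

Combining these bounds with (8) gives $E(\hat K_1-\hat K_0)^2\ge V_A-C\delta$. The same argument applies to the second graph. For large $n$ the set $U$ contains at least $n^2/10$ pairs, and all terms in (6) are nonnegative. So (7) proves (5).

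**Step 4: Exchanging couplings for entries.** Let $\Delta=1/(c_1n)$. Integrate (5) over $[p,p+\Delta]\subset[0,1]$ and use the monotonicity of $V_m$. Together with (3), this gives

$$J_{m+1}(p)\le J_m(p+\Delta)+C\delta.$$

Put $p_0=\max(a/a',b/b')<1$ and $2\varepsilon=\min\{1/4,\,c_1(1-p_0)\}$. For $m\le2\varepsilon n$ we have $p_0+m\Delta\le1$, and iteration yields

$$J_m(p_0)\le J_0(p_0+m\Delta)+Cm\delta=Cm\delta.\tag{9}$$

Now $F=(1-\varepsilon)F_0+\varepsilon F_1$. Let $\Sigma$ be the set of vertices drawn from the component $F_1$. Since $A$ is independent of $\Sigma$,

$$I(A;B)\le I(A;B,\Sigma)=I(A;B\mid\Sigma).$$

Suppose $|\Sigma|=m\le2\varepsilon n$, and relabel so that $\Sigma=[m]$. The graphs of degrees $a,b$ can be generated separately from the two censored matrices with $p=p_0$ and $k=l=n$: replace $*$ by $0$ and delete edges at random. By Lemma 6 and (9), their mutual information is at most

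$$J_m(p_0;n,n)\le J_m(p_0)+2(a'+b')w\le Cn\delta.$$

The event $|\Sigma|>2\varepsilon n$ has probability at most $1/(\varepsilon n)$. On it the mutual information is at most $an$, by Lemma 6. It therefore contributes $O(1)$. ∎

### B.5 Proof of Theorem 4

Let $\pi$ be a uniform permutation, and let $B^\pi$ be the relabelled graph. The mass function $E_\pi\omega_{q^2}(\sigma,\tau\circ\pi)$ depends only on the letter counts of $\sigma$ and of $\tau$. It is therefore at most the reciprocal of the number of pairs with those counts, which is at most $(n+1)^{2q}\omega_q(\sigma)\omega_q(\tau)$. Hence

$$E_\pi Q(A,B^\pi)\le(n+1)^{2q}Q(A)Q(B).$$

We have $Q(B^\pi)=Q(B)$, and under $F_0$ the pair $(A,B^\pi)$ has the law of $(A,B)$. So $E_{F_0}\exp(n\,\mathrm{gInf}_n)\le(n+1)^{2q}$, and Markov's inequality gives validity. The exponent of $\hat p_n$ follows from Theorem 1(i).

For any valid $p_n$ and $\eta>0$, a change of measure gives

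$$P_F(p_n\le e^{-I_n-2\eta n})\le P_F(\iota>I_n+\eta n)+e^{-\eta n},$$

with $\iota$ as in Section B.2. The right side tends to zero by (2). ∎

### B.6 Proof of Theorem 5

**Part (i).** Apply Lemma 7 with $a=0$ and all $\varphi_s=1$. If $r_n(g;a')\to0$ for some $a'>0$, then $g$ is orthogonal to every tree function. So rigidity implies $a_*=0$.

Otherwise the closed span of the tree functions is $L^2(\mathcal C)$ for a proper $\sigma$-field $\mathcal C$, and it is invariant under $T_K$. Choose $g\ne0$ with $|g|\le1$ and $E(g\mid\mathcal C)=0$. Let $a\lambda_1<1$.

The expected number of paths of length $t$ from vertex $1$ is at most $(a\lambda_1)^t$. So its component has bounded expected size. With probability tending to one, the components of vertices $1$ and $2$ are therefore disjoint trees. Let $\Gamma$ be their vertex set, so that $|\Gamma|=O_P(1)$.

Condition on $A$ and on all positions outside $\Gamma$. Since $n^{-1}\sum_jK(\cdot,x_j)\to T_K1$ uniformly in probability, the conditional density of $(x_i)_{i\in\Gamma}$ is proportional to

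$$\{1+o_P(1)\}\prod_{\text{edges }ij\text{ in }\Gamma}K_{ij}\prod_{i\in\Gamma}e^{-aT_K1(x_i)},$$

with a uniform error. Without the error factor, $x_1$ and $x_2$ are independent. Integrating inward from the leaves shows that their densities are $\mathcal C$-measurable. So the conditional mean of $g(x_1)g(x_2)$ is $o_P(1)$, and $s_n(g;a)\to0$.

Finally, let $M=E\{g(x)g(x)^\top\mid A\}$. Any $f$ in the definition of $r_n$ satisfies

$$E\{\langle f,g(x)\rangle_n^2\mid A,f\}\le\langle f,f\rangle_n\,\|M\|_F/n,$$

where $\|\cdot\|_F$ is the Frobenius norm. By Cauchy–Schwarz, $r_n(g;a)\le\{s_n(g;a)^2+1/n\}^{1/4}\to0$. Hence $a_*\ge1/\lambda_1$.

**Part (ii).** Let $\mathcal E$ be the sum of the eigenspaces that contain the given eigenfunctions. It is finite-dimensional. Fix $a\ge1$ so large that

$$\langle\psi,T_K\psi\rangle>8\|\psi\|_\infty^2/\sqrt a\qquad\text{for all nonzero }\psi\in\mathcal E.\tag{10}$$

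Suppose $g$ is bounded and $r_n(g;a+1)\to0$. We show that $g=0$, which gives $a_*\le a+1$.

Let $x'$ be a replica at degree $a$. The empirical measures $\gamma_n$ of the pairs $(x_i,x'_i)$ form a tight sequence of random measures. Along a subsequence they converge in law to a random coupling $\gamma$ of $\mu$ with itself.

We use the cut-norm argument of Guédon and Vershynin (2016). For $u\in\{\pm1\}^n$, a Chernoff bound with $t=a^{-1/2}$ gives

$$P\Big\{\Big|\sum_{i<j}u_iu_j(A_{ij}-aK_{ij}/n)\Big|>2n\sqrt a\Big\}\le2e^{-3n/2}.$$

By a union bound and multilinearity, with probability tending to one this sum is at most $2n\sqrt a$ in absolute value for all $u\in[-1,1]^n$. The same holds with $x'$ in place of $x$. Subtract the two bounds, take $u=\psi(x)/\|\psi\|_\infty$, and pass to the limit. Almost surely, for all $\psi\in\mathcal E$,

$$|\langle\psi,T_K\psi\rangle-\langle\bar\psi,T_K\bar\psi\rangle|\le8\|\psi\|_\infty^2/\sqrt a,\qquad\bar\psi=E_\gamma\{\psi(X)\mid X'=\cdot\,\}.$$

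By (10), $\bar\psi\ne0$ whenever $\psi\ne0$. Let $(\psi_j)$ be an eigenbasis of $T_K$, and put $u_j=E_\gamma\{\psi_j(X')\mid X=\cdot\,\}$. Since $\langle\psi,u_j\rangle=\langle\bar\psi,\psi_j\rangle$, no nonzero element of $\mathcal E$ is orthogonal to all the $u_j$.

Let $\mathcal A$ be the smallest class that contains $1$ and every $T_Ku_j$ and is closed under products and $T_K$. Let $\mathcal V$ be its closed span. Apply Lemma 7 at degrees $a<a+1$, with eigenfunctions at some of the non-root leaves and $\varphi_s=1$ elsewhere. The expressions in that lemma are integrals against $\gamma_n^{\otimes v}$. They pass to the limit, by continuity of $K$ and of the $\psi_j$, after approximating $g$ in $L^1(\mu)$ by bounded continuous functions. Their limits are the inner products of $g$ with the countably many members of $\mathcal A$. Hence $g\perp\mathcal V$ almost surely.

The space $\mathcal V$ is $T_K$-invariant. So the projection onto $\mathcal V^\perp$ commutes with $T_K$ and maps $\mathcal E$ into itself. If $\psi\in\mathcal E\cap\mathcal V^\perp$, then $T_K\psi\in\mathcal E$ is orthogonal to every $u_j$, which forces $\psi=0$. Thus $\mathcal E\subset\mathcal V$.

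Now $\mathcal V$ is the $L^2$ space of a $\sigma$-field, and $\mathcal E$ generates the Borel sets of the support because it separates its points. So $\mathcal V=L^2(\mu)$ and $g=0$. ∎

### B.7 Proof of Theorem 6

Write $d=d_n$, $\rho=d/n$ and $z_i=(x_i,y_i)$. Let $R$ be a tree whose edges are coloured $A$ or $B$. Let $\kappa_R$ be the product of $K(x_s,x_t)$ over its $A$-edges and $L(y_s,y_t)$ over its $B$-edges. Put $t(R,F)=E_F\kappa_R$.

**Step 1: The test.** If $R$ has $v$ vertices, fix $v$ disjoint blocks of $\lfloor n/v\rfloor$ vertices. Let $S_R$ be the proportion of tuples, with vertex $s$ in block $s$, that form a coloured copy of $R$. It is computed in polynomial time by summing inward from the leaves.

List the coloured trees $R_1,R_2,\dots$ in order of size. Draw $n$ uniform permutations $\pi_r$, and put

$$p_j^\pm=\frac{1+\#\{r:\pm S_{R_j}(A,B^{\pi_r})\ge\pm S_{R_j}(A,B)\}}{n+1}.$$

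Use as p-value the minimum of $1$ and the numbers $2j(j+1)p_j^\pm$, over $j\le\log n$ and both signs. It is valid by exchangeability and a union bound.

Suppose $nd^k\to\infty$ for all $k$. Two tuples that share $j\ge1$ vertices share at most $j-1$ edges. Such pairs contribute $O\{1/(nd^{j-1})\}$ to the second moment of $S_R/\rho^{v-1}$. So $S_R/\rho^{v-1}\to t(R,F)$ in probability.

The same overlap bound holds for $(A,B^\pi)$. A fixed set of at most $2v$ indices is disjoint from its image under $\pi$ with probability $1-O(1/n)$. On that event its pairs $(x_i,y_{\pi(i)})$ are independent with law $F_0$. So the permuted statistic, divided by $\rho^{v-1}$, tends to $t(R,F_0)$. The test is therefore consistent whenever $t(R,F)\ne t(R,F_0)$ for some $R$.

Let $(K,\mu)$ be rigid and $F\ne F_0$. Some tree function $\phi$ has $u:=E\{\tilde\phi(X)\mid Y=\cdot\,\}\ne0$, where $\tilde\phi=\phi-E\phi$. Then

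$$E_F\{\tilde\phi(x_1)L(y_1,y_2)\tilde\phi(x_2)\}=\langle u,T_Lu\rangle>0,$$

while the same mean is zero under $F_0$. This mean is a linear combination of coloured tree densities, with coefficients that do not depend on the coupling. So one of those densities differs. This proves sufficiency in (i).

**Step 2: Couplings with the same tree densities.** Let $2\le k\le\infty$. Choose nonzero $g,h$, bounded by $1$, that are orthogonal to the tree functions with fewer than $k$ edges of their respective models. For finite $k$ they exist because the supports are infinite. For $k=\infty$ they exist when neither model is rigid. Put $dF=(1+gh)\,dF_0$.

For such tree functions $\phi$ and $\chi$,

$$E_F\{K(x,X)\phi(X)\chi(Y)\}=T_K\phi(x)\,E\chi,\qquad E_F\{\phi(X)\chi(Y)\}=E\phi\,E\chi,$$

and the symmetric identity holds for $L$. Integrating inward from the leaves gives $t(R,F)=t(R,F_0)$ for every $R$ with fewer than $k$ edges.

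**Step 3: The likelihood of a forest.** We may assume that $d$ is below a small absolute constant. Regard $(A,B)$ as one coloured multigraph $G$. It contains a cycle or a double edge with probability at most $\sum_{j\ge2}(2d)^j\le Cd$. For a forest $G$ with $e(G)$ edges and components $R$,

$$P(G\mid z)=\rho^{e(G)}\prod_R\kappa_R\cdot\exp\Big[-\rho\sum_{i<j}\{K_{ij}+L(y_i,y_j)\}+O(d)\Big],$$

with an absolute constant in the error.

Put $D(z)=T_K1(x)+T_L1(y)$. The Hoeffding decomposition gives

$$\rho\sum_{i<j}\{K_{ij}+L(y_i,y_j)\}=(n-1)\rho\sum_iD(z_i)-c_n+H.$$

The constant $c_n$ does not depend on the coupling. The term $H$ is $\rho$ times a sum, over $i<j$, of a degenerate kernel bounded by $4$. Apply Lemma 3 first to the sum over $j$, and then to the sum over $i$ given $z_j$. This gives $\|H\|_r\le3rd$ for $r\ge2$. Hence $E(e^{|H|+Cd}-1)\le C'd$.

It follows that, for any coupling $F$,

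$$\sum_{G\text{ forest}}\Big|P_F(G)-e^{c_n}\rho^{e(G)}\prod_R\zeta_F(R)\Big|\le Cd,\qquad\zeta_F(R)=E_F\Big\{\kappa_R\,e^{-(n-1)\rho\sum_{s\in R}D(z_s)}\Big\}.\tag{11}$$

Multiplying $\kappa_R$ by $D(z_s)$ amounts to attaching a pendant edge of either colour at $s$. So, when the exponential in $\zeta_F(R)$ is expanded, its $j$th term involves only densities of trees with $e(R)+j$ edges.

**Step 4: Conclusion.** Take $F$ from Step 2. If $k=\infty$, then $\zeta_F=\zeta_{F_0}$, and (11) proves (ii).

For necessity in (i), suppose $nd^{k-1}$ is bounded along a subsequence, for some finite $k\ge2$. Along it, $d\to0$ and $nd^k\to0$. For each of the finitely many trees with $e(R)<k$, either both weights vanish or

$$\zeta_F(R)/\zeta_{F_0}(R)=1+O(d^{k-e(R)}).$$

Under $F_0$ the expected number of subtrees with $j$ edges is $O(nd^j)$. So, with probability tending to one, $G$ is a forest whose components all have fewer than $k$ edges. On this event the logarithm of the ratio of the two products in (11) is $O_P(nd^k)=o_P(1)$. Thus $\mathrm{TV}(P_F,P_{F_0})\to0$ along the subsequence, and no test is consistent against $F$. ∎
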